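\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\lang}{\mathcal{L}}
\newcommand{\rew}{\mathcal{R}}
\newcommand{\gram}{\mathcal{G}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lw}[2]{[\![#1]\!]_{#2}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\op}{{\lhd}}
\newcommand{\cl}{{\rhd}}

\title{Existence of Linear Advice for Tree Automata is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rewrite rules such as associativity can serve as advice in learning tree automata.
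We ask whether one can tell, given a tree automaton, if its language admits any nontrivial rule of this kind, that is, a rule whose left-hand side has no constants and no repeated variables.
We prove that this is undecidable already over one binary symbol and one constant, although short rules always exist once either restriction is dropped.
In algebraic terms, no algorithm decides from a finite multiplication table whether some two different bracketings of a product define the same function.
It is also undecidable whether finitely many rules account for all rebracketings that preserve a regular tree language.
\end{abstract}

\section{Introduction}

\paragraph{Learning with advice.}
An active learner identifies a regular language of words or trees by asking membership and equivalence queries~\cite{angluin,drewes}.
Fica and Otop~\cite{fica} proposed to supply the learner with \emph{advice}: rewrite rules that are \emph{consistent} with the language, in the sense that applying them never changes membership.
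Kopystya\'nski and Otop~\cite{source} developed this idea for tree automata.
In their experiments, associativity alone removed about three quarters of the equivalence queries.

\paragraph{Generating advice.}
The same paper raises the task of extracting rules from a given automaton, so that they explain its language.
The task is posed as the search for a smallest consistent rule, and one variant is shown to be hard to approximate.
The right class of rules is left open: the left-hand side may or may not contain constants, it may or may not repeat variables, and the right-hand side may or may not be ground~\cite[Section~6]{source}.
One question comes before any optimization, and it does not seem to have been asked.
\emph{Can one tell whether a rule of the desired kind exists at all?}

\paragraph{Rules that rearrange subtrees.}
If constants or repeated variables are allowed, then the pigeonhole principle yields a rule for every automaton.
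Associativity $f(X,f(Y,Z))\to f(f(X,Y),Z)$ and commutativity $f(X,Y)\to f(Y,X)$ are different.
They apply to arbitrary subtrees, which they neither inspect nor compare, and a language need not admit any such rule.
Each candidate rule can be checked on the finite transition table, so one might expect a pumping argument to bound the size of the smallest one.
We show that there is no computable bound.

\paragraph{The difficulty.}
A term over one binary symbol without constants is a bare shape, and it has no labels in which to record a computation.
Moreover, every such shape matches at every sufficiently high node of a complete binary tree, so a rule cannot be confined to well-formed inputs.
An automaton can colour the nodes according to their addresses, but this only gives a grammar with \emph{one} production per letter.
We need such a grammar to simulate a machine, and to be unambiguous on \emph{all} of its derivations unless the machine halts.
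The second requirement is the main technical point.

\paragraph{Contributions.}
All results hold over one binary symbol and one constant.
\begin{enumerate}
\item We prove that it is undecidable whether a regular tree language admits a nontrivial rule with a linear, constant-free left-hand side.
This holds for full, positive and negative consistency, and also if only rebracketings are sought.
In contrast, an $n$-state automaton always has a rule of size $O(\log n)$ with constants, and one of size $O(n\log n)$ with repeated variables (Section~\ref{s:existence}).
\item We prove that ambiguity is undecidable for grammars with one production per letter (Section~\ref{s:grammars}).
We transfer this to tree automata through finite algebras, and so obtain that total nonassociativity of a finite binary operation is undecidable (Section~\ref{s:transfer}).
\item We prove that it is undecidable whether all rebracketings consistent with a regular tree language follow from a finite consistent rewriting system (Section~\ref{s:finite}).
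\end{enumerate}

\paragraph{Related work.}
The closest work is~\cite{source}, whose hardness result for synthesis concerns ground right-hand sides and comes from synchronizing words; see~\cite{herrmann} for synchronizing terms.
In algebra, Cs\'ak\'any and Waldhauser~\cite{csakany} introduced the \emph{associative spectrum}, which counts the functions defined by the bracketings of a product.
Huang and Lehtonen~\cite{huang} extended it to permuted variables.
Operations whose bracketings are all different have been determined in special classes, such as two-element algebras~\cite{csakany}, graph algebras~\cite{graphalg} and linear quasigroups~\cite{quasigroups}.
Our result shows that no effective classification covers all finite operations.
The best-known undecidable property of the identities of a finite algebra is the existence of a finite basis~\cite{mckenzie}, which concerns all identities rather than the linear ones.

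Several of our tools have precedents.
Grammars with one production per letter are essentially the DOS systems of Ehrenfeucht and Rozenberg, who proved that emptiness of the intersection of two DOS languages is undecidable~\cite{dos}.
Similar presentations give undecidability results for subgroups of Thompson's group~$F$~\cite{golan}.
Those results do not control the ambiguity of the grammar, which is what we need.
The piecewise linear maps of Section~\ref{s:walks} come from the theory of diagram groups~\cite{guba}, and the removal of peaks from closed walks follows Squier's method~\cite{squier}.
Algebras that track the addresses of variables were used in~\cite{braitt} to separate all bracketings of a fixed length.

\section{Preliminaries}

\subsection{Terms and rules}
The signature consists of a binary symbol $f$ and a constant $c$.
\textbf{Terms} are built from these symbols and variables, and \textbf{trees} are ground terms.
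The size of a term is its number of nodes.
Each node has an \textbf{address} in $\{0,1\}^*$, read from the root, where $0$ means left and $1$ means right.
A term is \textbf{linear} if it repeats no variable, and \textbf{plain} if it is linear and does not contain~$c$.

A \textbf{rule} is a pair of terms $l\to r$, and it is \textbf{nontrivial} if $l\neq r$.
A nontrivial rule is \textbf{left-plain} if $l$ is plain.
It is a \textbf{rebracketing} if $l$ and $r$ are both plain and have the same variables in the same left-to-right order.

\subsection{Tree automata and consistency}
Regular tree languages are given by deterministic bottom-up finite tree automata (DFTA).
A rule $l\to r$ is \textbf{positively consistent} with a language $\lang$ if, for every ground substitution $\sigma$, replacing a subtree $\sigma(l)$ by $\sigma(r)$ takes trees of $\lang$ to trees of $\lang$.
It is \textbf{negatively consistent} if the same holds for the complement of $\lang$, and \textbf{consistent} if it is both.
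A \textbf{term rewriting system (TRS)} is a finite set of rules, and it is consistent if all its rules are.

\begin{fact}[{\cite[Section~3]{source}}]\label{f:source}
A rule is consistent with the language of a minimal DFTA if and only if its two sides induce the same function on states.
For a bounded number of variables this can be checked in polynomial time.
Positive and negative consistency are decidable as well.
\end{fact}

\subsection{Magmas}
A \textbf{magma} is a set $A$ with a binary operation, which interprets $f$.
For terms $l,r$ whose leaves are variables or elements of $A$, we say that $A$ \textbf{satisfies} $l=r$ if the two terms have equal values under every assignment.
A magma is \textbf{totally nonassociative} if it satisfies no rebracketing.

\section{Existence of advice}\label{s:existence}

We first deal with the variants of the existence problem that are easy.
Then we state the main theorem, which settles the remaining one.

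\begin{proposition}\label{p:easy}
Let $\lang$ be given by a DFTA with $n\geq 2$ states.
\begin{enumerate}[(1)]
\item Some nontrivial rule of size $O(\log n)$, with both sides linear and non-ground, is consistent with $\lang$.
A smallest nontrivial consistent rule with a non-ground left-hand side can be found in polynomial time.
\item Some nontrivial rule of size $O(n\log n)$ without constants is consistent with $\lang$.
\item It is decidable whether some left-plain rule with a ground right-hand side is consistent with $\lang$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume that the DFTA is minimal.
There are at least $2^{k-2}$ binary trees with $k$ leaves.

(1) If $2^{k-2}>n$, then two different trees $s,t$ with $k$ leaves reach the same state, and $f(X,s)\to f(X,t)$ is consistent.
Now take a smallest rule $l\to r$ as in the statement, and an address at which $l$ and $r$ have different labels.
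If both labels are variables, say $X$ and $Y$, rename all variables other than $X$ to $Y$.
Otherwise rename all variables to $X$.
The new rule is consistent, nontrivial and of the same size.
So it suffices to test the polynomially many rules of size $O(\log n)$ in two variables, using Fact~\ref{f:source}.

(2) If $2^{k-2}>n^n$, then two different terms with $k$ leaves, all labelled $X$, induce the same function on states.

(3) If $f(s,t)$ is plain, then $s$ and $t$ share no variable.
Hence the image of the function induced by $f(s,t)$ is obtained by applying the transition function to the images of $s$ and $t$.
We can therefore compute the family of images of all plain terms by saturation, starting from the set of all states.
The rule exists if and only if this family contains a singleton.
\end{proof}

Part~(1) does not conflict with the hardness result of~\cite{source}, which uses unary symbols and ground right-hand sides.
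Throughout, a Turing machine is deterministic and starts on the blank tape.

\begin{theorem}\label{t:main}
From a Turing machine $M$ one can compute a DFTA over $\{f,c\}$ whose language $\lang$ has the following properties.
\begin{enumerate}[(1)]
\item If $M$ halts, then some rebracketing is consistent with $\lang$.
\item If $M$ does not halt, then no left-plain rule is positively or negatively consistent with $\lang$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{s:grammars} and~\ref{s:transfer}.
The gap between (1) and (2) makes the result insensitive to the exact choice of a synthesis objective.

\begin{corollary}
Fix a decidable class of left-plain rules that contains all rebracketings, and fix one of the three notions of consistency.
The problem whether the language of a given DFTA admits a rule from this class is $\Sigma^0_1$-complete.
No computable function of the number of states bounds the size of the smallest such rule.
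\end{corollary}
\begin{proof}
By Fact~\ref{f:source} we can test the rules one after another, and Theorem~\ref{t:main} gives hardness.
A computable bound would make this search finite.
\end{proof}

\section{Grammars with one production per letter}\label{s:grammars}

This section contains the core of the reduction.
We express ambiguity in terms of closed walks, fix a machine model, and encode machines in grammars.
Then we show that the encoding has no unintended ambiguity.

\begin{definition}
A \emph{grammar} is a finite alphabet together with at most one production $x\to w$ for each letter $x$, where $|w|\geq 2$.
Letters without a production are \emph{terminals}.
A \emph{forest over} a word $W$ is a sequence of finite derivation trees whose roots spell $W$.
Its leaves may carry any letters, and they spell its \emph{yield}.
The word $W$ is \emph{ambiguous} if two different forests over $W$ have the same yield.
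\end{definition}

Thus the only choice in a derivation is where to stop.

\subsection{Walks}\label{s:walks}

An \textbf{expansion} replaces one occurrence of a letter by the right-hand side of its production.
A \textbf{contraction} is the reverse step, and a \textbf{walk} is a sequence of such steps.

Suppose that the $i$-th letter of $W$ is expanded into $k$ letters.
The \textbf{map} of this step is the increasing piecewise linear bijection $[0,|W|]\to[0,|W|+k-1]$ with slope $k$ on $[i-1,i]$ and slope $1$ elsewhere.
The reverse contraction has the inverse map, and the map of a walk is the composition of the maps of its steps.
Two walks are \textbf{equivalent} if they have the same endpoints and the same map.
We obtain an equivalent walk if we cancel a step followed by its reverse, or if we swap consecutive steps that act on disjoint factors.

\begin{lemma}\label{l:walks}
A word $W$ is ambiguous if and only if the map of some closed walk at $W$ is not the identity.
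\end{lemma}
\begin{proof}
Given a forest $F$, assign the interval $[i-1,i]$ to its $i$-th root, and divide the interval of each inner node equally among its children.
Let $\varphi_F$ send the interval of the $j$-th leaf affinely onto $[j-1,j]$.
This is the map of every sequence of expansions that builds $F$.
Together with the root word it determines $F$, because a node is a leaf exactly when the image of its interval has length one.
So different forests $F,G$ over $W$ with equal yields give a closed walk whose map $\varphi_G^{-1}\circ\varphi_F$ is not the identity.

Conversely, we claim that every walk from $W$ to $W'$ has a map of the form $\varphi_G^{-1}\circ\varphi_F$, where $F$ and $G$ are forests over $W$ and $W'$ with equal yields.
We use induction on the length of the walk.
If the next step is a contraction, join the corresponding roots of $G$ under a new root.
Suppose that it is an expansion.
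If the expanded root of $G$ is a leaf, first expand this letter of the common yield in both $F$ and $G$, which does not change $\varphi_G^{-1}\circ\varphi_F$.
Then delete that root from $G$.
Its children spell the required word, since a letter has only one production.
This proves the claim.
If $W'=W$ and the map is not the identity, then $F\neq G$.
\end{proof}

\subsection{Two-stack machines}

A \textbf{two-stack machine} has a finite set $\Gamma$ of tape symbols and a finite set of states $Q$, partitioned into $Q_L$ and $Q_R$.
A \textbf{configuration} is a word in $\Gamma^*Q\Gamma^*$.
An \textbf{instruction} rewrites a \textbf{source} to a \textbf{target} and has one of the forms
\[
q\,a\to\beta\,q'\quad(q\in Q_R),\qquad\qquad a\,q\to q'\beta\quad(q\in Q_L),
\]
where $a\in\Gamma$, $\beta\in\Gamma^+$ and $q'\in Q$.
There is at most one instruction for each pair $(q,a)$, so at most one instruction applies to any configuration.
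An instruction is a \textbf{turn} if exactly one of $q,q'$ lies in $Q_L$.
The machine is \textbf{smooth} if the target state of a turn is never the source state of a turn.

\begin{lemma}\label{l:machine}
From a Turing machine $M$ one can compute a smooth two-stack machine and a configuration $\kappa_0$ with the following properties.
If $M$ does not halt, then the run from $\kappa_0$ repeats no configuration.
If $M$ halts, then the run enters a cycle of four steps that use four different instructions.
\end{lemma}
\begin{proof}
First we simulate $M$ without regard to smoothness.
The tape is kept between two end markers, and the state stands next to the scanned cell, on its left for $Q_R$ and on its right for $Q_L$.
One instruction rewrites the cell and passes over it.
If the head of $M$ should go the other way, the machine turns and passes over the cell again.
On reading an end marker, it writes the marker with a new blank on its inner side and passes back over both.
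When $M$ halts, the machine goes to the right end marker and reads it by a designated instruction with source $q_*a_*$, where $q_*\in Q_R$.

Now add a tape symbol $\#$, and let each state $q$ skip it by $q\#\to\#q$ or $\#q\to q\#$, as appropriate.
Replace each turn $qa\to\beta q'$, other than the designated instruction, by
\[
qa\to\beta\#\bar q',\qquad \#\bar q'\to q'\#,
\]
where $\bar q'\in Q_L$ is a new state.
Treat the turns from $Q_L$ symmetrically.
Finally, take new states $h_1,h_2\in Q_L$ and $h_3,h_4\in Q_R$, and replace the designated instruction by
\[
q_*a_*\to\#\#h_1,\qquad \#h_1\to h_2\#,\qquad \#h_2\to h_3\#,\qquad h_3\#\to\#h_4,\qquad h_4\#\to\#h_1 .
\]
The resulting machine is smooth, and it enters the required cycle if $M$ halts.
Suppose that $M$ does not halt.
Then no step of the run shortens the configuration, and every turn lengthens it.
In a part of the run without turns, the same side of the configuration shrinks at every step.
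Hence no configuration repeats.
\end{proof}

\subsection{The grammar of a machine}

Consider productions $P\to Pvy$ and $R\to yuR$.
The words $PuR$ and $PvR$ both derive $PvyuR$, so a walk can replace $u$ by $v$ between the markers $P$ and $R$.
We use one such pair of productions for each instruction.

Fix the machine from Lemma~\ref{l:machine}.
Number its instructions $1,\dots,m$ so that \emph{the turns come last}.
The alphabet of the grammar $\gram$ consists of $\Gamma$, $Q$, \textbf{markers} $P_j,R_j$ and \textbf{separators} $y_j$, for $1\le j\le m$.
Put $\bP=P_1\cdots P_m$ and $\bR=R_m\cdots R_1$, and encode configurations by
\[
\enc(b_1\cdots b_k\,q\,a_1\cdots a_{k'})=(\bP b_1)\cdots(\bP b_k)\;\bP q\bR\;(a_1\bR)\cdots(a_{k'}\bR).
\]
Instruction $j$ has one side $V_j\in\Gamma^+Q$ and one side $U_j\in Q\Gamma^+$, either of which may be its source.
Define words $v_j$ and $u_j$ by
\[
\enc(V_j)=P_1\cdots P_j\;v_j\;R_j\cdots R_1,\qquad
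\enc(U_j)=P_1\cdots P_j\;u_j\;R_j\cdots R_1 .
\]
The productions of $\gram$ are
\[
P_j\to P_j\,v_j\,y_j,\qquad R_j\to y_j\,u_j\,R_j\qquad(1\le j\le m).
\]
Let $W_0=\enc(\kappa_0)$.

\paragraph{Moves.}
A \textbf{move} by instruction $j$ is the two-step walk
\[
P_ju_jR_j\;\longrightarrow\;P_jv_jy_ju_jR_j\;\longrightarrow\;P_jv_jR_j,
\]
or its reverse, performed on a factor of a word.
It is \textbf{forward} if it leads from the source of $j$ to the target of $j$, and \textbf{backward} otherwise.
On encodings of configurations, forward moves are exactly the steps of the machine, and backward moves are their reverses.

\begin{lemma}\label{l:halts}
If $M$ halts, then $W_0$ is ambiguous.
\end{lemma}
\begin{proof}
Consider the four moves of the cycle, and let $i$ be the least position at which one of the four rewritten factors begins.
A move preserves the first letter of its factor and everything to the left of it, so the first $i$ letters never change.
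The factor of a move by instruction $j$ begins with $P_j$, and the four instructions are different.
Hence exactly one of the four factors begins at position $i$.
The map of that move fixes $i-1$, and its slope just to the right of $i-1$ is $|P_jv_jy_j|^{\pm1}\neq1$.
The maps of the other three moves are the identity on $[0,i]$.
So the map of the cycle is not the identity.
Following the run from $W_0$ to the cycle, going around it once and returning gives a closed walk with a conjugate map.
Lemma~\ref{l:walks} applies.
\end{proof}

\subsection{Excluding other ambiguities}

Every expansion inserts a new state letter, which may start a computation of its own on the surrounding tape.
We show that such a letter can be contracted away only after its computation has been undone.
This is where we use the order of the markers.

A \textbf{segment} is a word in $(\Gamma\cup\{P_1,\dots,P_m\})^*\,Q\,(\Gamma\cup\{R_1,\dots,R_m\})^*$.
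Erasing its markers gives its \textbf{underlying configuration}.
A word of \textbf{level} $n$ consists of $n+1$ segments, with one separator between any two consecutive ones.
A \textbf{redex} is an occurrence of $P_jv_jy_j$ or $y_ju_jR_j$ in such a word.
It consists of a separator and a suffix or prefix of an adjacent segment, which we call its \textbf{carrier}.
This suffix or prefix contains the state of the carrier.

An expansion takes a word of level $n$ to one of level $n+1$, and a contraction takes it to one of level $n-1$.
A move acts inside one segment and leaves a segment.
As $W_0$ has level $0$, every word on a walk from $W_0$ has a level.

Call a segment \textbf{fresh} if, for some $j$, it ends with $P_jv_j$ or begins with $u_jR_j$.
Carriers are fresh.

\begin{lemma}\label{l:fresh}
\leavevmode
\begin{enumerate}[(1)]
\item A segment admits at most one forward move.
\item A fresh segment admits no forward move.
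\item A sequence of moves from a fresh segment to a fresh segment is equivalent to the empty walk.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The instruction of a forward move applies to the underlying configuration, so it is unique.
The position of the move is fixed by the only state letter of the segment.

(2) Suppose that the segment ends with $P_jv_j$.
Then it ends with $p\,R_m\cdots R_{j+1}$, where $p$ is its state, and its underlying configuration ends with $V_j$.
Assume that it admits a forward move by instruction $k$.
This move needs the marker $R_k$ to the right of $p$, so $k>j$.
No tape symbol follows $p$, so the source of $k$ is $V_k$, and $p\in Q_L$.

If $V_j$ were the source of $j$, then both $j$ and $k$ would apply to the underlying configuration.
Hence $V_j$ is the target of $j$.
Its source is then $U_j$, whose state lies in $Q_R$.
So $j$ is a turn with target state $p$.
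By smoothness $k$ is not a turn.
Since the turns come last, $k<j$, a contradiction.
The case of a segment that begins with $u_jR_j$ is the mirror image.

(3) Cancel consecutive moves that are reverses of each other, as long as there are any.
By (1), no backward move is now followed by a forward move.
So the sequence consists of forward moves followed by backward moves.
By (2), it neither begins with a forward move nor ends with a backward move.
Hence it is empty.
\end{proof}

\begin{lemma}\label{l:unambiguous}
If $M$ does not halt, then $W_0$ is not ambiguous.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:walks}, it suffices to show that every closed walk at $W_0$ is equivalent to the empty walk.
We now allow moves as single steps of a walk, alongside expansions and contractions.
The level of a walk is the largest level of a word between its steps, so the middle word of a move is not counted.

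Suppose that the walk has level $n>0$.
Each maximal stay at level $n$ is entered by an expansion, continues with a possibly empty sequence of moves, and is left by a contraction.
We replace this part by an equivalent walk of level below $n$.
The moves do not change the separators, so we can refer to the $n+1$ segments by their indices.
Let $g$ be the index of the carrier of the redex created by the expansion, and let $g'$ be the index of the carrier of the redex removed by the contraction.

\emph{Removing the moves.}
Moves in different segments act on disjoint factors.
A move outside segment $g$ is also disjoint from the created redex.
So we can perform all moves outside $g$ before the expansion, at level $n-1$.
If $g\neq g'$, then the moves in $g$ are disjoint from the removed redex, and we postpone them until after the contraction.
If $g=g'$, then they lead from a fresh segment to a fresh segment, and we delete them by Lemma~\ref{l:fresh}(3).

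\emph{Removing the peak.}
The expansion is now followed directly by the contraction, and both redexes lie in the same word.
There are three cases.
\begin{itemize}
\item The redexes have the same carrier.
A carrier of $P_jv_jy_j$ has no tape symbol to the right of its state, whereas a carrier of $y_ku_kR_k$ has one.
So both redexes use the separator on the same side of the carrier.
This separator determines the production, and thus the redexes coincide.
The two steps cancel.
\item The carriers differ and the separator is common.
Then the redexes cover a factor $P_jv_jy_ju_jR_j$, and the two steps form one move at level $n-1$.
\item The carriers differ and so do the separators.
Then the redexes are disjoint, and we perform the contraction first.
\end{itemize}

Treating every stay at level $n$ in this way lowers the level of the walk.
By induction, we reach a closed walk of level $0$, which consists of moves between encodings of configurations.
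As in the proof of Lemma~\ref{l:fresh}(3), after cancellation it consists of $i$ forward moves followed by $i'$ backward moves.
So the run from $\kappa_0$ is in the same configuration after $i$ steps as after $i'$ steps.
By Lemma~\ref{l:machine} we have $i=i'$, and the second half of the walk is the reverse of the first.
\end{proof}

Lemmas~\ref{l:halts} and~\ref{l:unambiguous} give the following result.

\begin{proposition}
It is undecidable whether a given word is ambiguous in a given grammar with at most one production per letter.
\end{proposition}

\section{From grammars to tree automata}\label{s:transfer}

We now turn the grammar into a colouring of the infinite binary tree, the colouring into a finite magma, and the magma into a tree language.

\subsection{Colourings}

\begin{definition}
A \emph{colouring} is a finite set $C$ with two functions $x\mapsto x\cdot0$ and $x\mapsto x\cdot1$ from $C$ to $C$.
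They extend to a right action of addresses.
For a term $t$ without constants and a colour $x$, the \emph{leaf word} $\lw{t}{x}$ lists the leaves of $t$ from left to right.
A leaf with variable $X$ and address $d$ contributes the letter $(X,x\cdot d)$.
\end{definition}

Two problems arise in passing from grammars to colourings.
Terminals need children, because any term can be substituted for a variable.
Also, a rule must be valid whatever the colour of its root, because it can be applied at any node.
We solve both by letting every terminal start a new bracketed copy of the grammar.

\begin{lemma}\label{l:colouring}
From a Turing machine $M$ one can compute a colouring $C$, colours $Z,\cl\in C$ and a number $K\geq1$ with the following properties.
\begin{enumerate}[(1)]
\item $x\cdot0^31^K=\cl$ for every $x\in C$. Moreover, $\cl\cdot1=\cl$ and $\cl\cdot0=Z$.
\item If $M$ halts, then there is a rebracketing $l_0\to r_0$ with $\lw{l_0}{Z}=\lw{r_0}{Z}$, such that every address $d$ of $l_0$ with $Z\cdot d=\cl$ belongs to $1^*$.
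\item If $M$ does not halt, then plain terms $l,r$ with $\lw{l}{Z}=\lw{r}{Z}$ are equal.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend $\gram$ to a grammar $\gram^+$ with new letters $Z,\op,\cl$ and new productions
\[
Z\to\op\,W_0\,\cl,\qquad \op\to\op\,Z,\qquad \cl\to Z\,\cl,\qquad t\to t\,Z\quad\text{for each terminal $t$ of $\gram$}.
\]
Every letter now has exactly one production.
The colours are the letters of $\gram^+$ together with auxiliary colours $x_2,\dots,x_{k-1}$ for each production $x\to z_1\cdots z_k$.
Writing $x_1=x$ and $x_k=z_k$, put $x_i\cdot0=z_i$ and $x_i\cdot1=x_{i+1}$ for $1\le i<k$.
Thus each production is drawn as a right comb.
Derivation trees with root $Z$ correspond bijectively to binary trees in which, when the root is coloured $Z$, no leaf has an auxiliary colour.
The yield corresponds to the sequence of leaf colours.

(1) Three left steps lead from any colour to some $P_j$, to a terminal of $\gram$, or to $\op$.
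Right steps lead from a letter to the last letter of its production.
They therefore lead from $P_j$ to $y_j$, from terminals and $\op$ to $Z$, and from $Z$ to $\cl$, where they stay.
So $K=|C|$ works.
The other two equalities come from the production $\cl\to Z\cl$.

(2) By Lemma~\ref{l:halts}, two different forests of $\gram$ over $W_0$ have the same yield.
Place each of them below the production $Z\to\op W_0\cl$, leaving $\op$ and $\cl$ unexpanded.
Take the corresponding binary trees and label their leaves $X_1,X_2,\dots$ from left to right.
In both trees the only node of colour $\cl$ is the last leaf.

(3) We first show, by induction on the length of the yield, that a derivation tree of $\gram^+$ with root $Z$ is determined by its yield.
This is clear for the yield $Z$.
Otherwise, cut the tree at the topmost nodes labelled $Z$ below the root.
The upper part has a yield
\[
\op\,Z^i\,w'\,Z^j\,\cl ,
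\]
where $w'$ arises from the yield $w$ of a forest of $\gram$ over $W_0$ by inserting powers of $Z$ after terminals.
It follows inductively that the yield of each removed subtree is either $Z$ or a balanced word enclosed in a matching pair $\op,\cl$.
Matching the brackets therefore recovers the displayed word and the yields of the removed subtrees.
These subtrees are determined by the induction hypothesis.
Every word derived from $W_0$ in $\gram$ ends with $R_1$, which is not a terminal.
So the displayed word determines $i$, $j$, $w$ and all the inserted powers.
By Lemma~\ref{l:unambiguous}, $w$ determines its forest, and hence the whole tree is determined.

Now let $\lw{l}{Z}=\lw{r}{Z}$ for plain $l,r$.
For each variable with an auxiliary colour, substitute the right comb of new variables that completes the production.
This is the same substitution $\sigma$ on both sides.
The terms $\sigma(l)$ and $\sigma(r)$ correspond to derivation trees with equal yields, so they have the same shape.
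They also have the same sequence of variables, so they are equal.
The address of a variable $X$ in $l$ is the address of the only occurrence of $\sigma(X)$ in $\sigma(l)$, and likewise for $r$.
Hence $l=r$.
\end{proof}

\subsection{The magma of a colouring}

Identify nonempty words $w,w'$ over $\{\mathtt a,\mathtt b,\mathtt o\}$ if ${\vdash}w{\dashv}$ and ${\vdash}w'{\dashv}$ have the same set of factors of length two.
This is a congruence of finite index, and we let $S$ be the quotient semigroup.
For a colouring $C$, let $A_C$ be the finite magma of all functions $C\to S$ with the operation
\[
f(\alpha,\alpha')(x)=\alpha(x\cdot0)\,\alpha'(x\cdot1).
\]

\begin{lemma}\label{l:magma}
Let $l$ be plain, and let $r$ be a term whose leaves are variables or elements of $A_C$.
Then $A_C$ satisfies $l=r$ if and only if all leaves of $r$ are variables and $\lw{l}{x}=\lw{r}{x}$ for all $x\in C$.
In that case $r$ is plain.
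\end{lemma}
\begin{proof}
The value of a term at a colour $x$ is the left-to-right product of the elements $\alpha(x\cdot d)$, where $d$ ranges over the addresses of the leaves and $\alpha$ is the value of the leaf at $d$.
This proves the implication from right to left.

For the converse, fix $x$ and regard the pairs (variable, colour) as unknowns, which range independently over $S$.
Then $S$ satisfies $u=v$, where $u=\lw{l}{x}$, and $v$ is the corresponding word for $r$, made of unknowns and elements of $S$.
Identified words contain the same letters.
Sending all unknowns to $\mathtt a$, and then all to $\mathtt b$, shows that an element of $S$ occurring in $v$ would contain only the letter $\mathtt a$ and also only the letter $\mathtt b$.
So $v$ consists of unknowns.
Next send one unknown to $\mathtt a$, another (if there is one) to $\mathtt b$, and the rest to $\mathtt o$, in all possible ways.
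This shows that ${\vdash}u{\dashv}$ and ${\vdash}v{\dashv}$ have the same factors of length two.
The letters of ${\vdash}u{\dashv}$ are pairwise different, so each of them except ${\dashv}$ has exactly one successor.
Reading ${\vdash}v{\dashv}$ from the left gives $v=u$.
\end{proof}

To \textbf{place} a rebracketing $l\to r$ at an address $d$ means to put $l$ and $r$ at the end of a path with address $d$ whose side branches are distinct new variables, the same for both terms.
The result is again a rebracketing.

\begin{theorem}\label{t:magma}
From a Turing machine $M$ one can compute a finite magma $A$ with the following properties.
If $M$ halts, then $A$ satisfies a rebracketing.
If $M$ does not halt, then $A$ satisfies no identity $l=r$ with $l$ plain and $r\neq l$, even when $r$ may contain elements of $A$.
In particular, total nonassociativity of finite magmas is undecidable, and so is the existence of a nontrivial linear identity.
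\end{theorem}
\begin{proof}
Take $A=A_C$ with $C$ from Lemma~\ref{l:colouring}.
If $M$ halts, place $l_0\to r_0$ at the address $0^31^K0$.
This address leads from every colour to $Z$.
So the two sides have equal leaf words for every colour, and Lemma~\ref{l:magma} applies.
If $M$ does not halt, combine Lemma~\ref{l:magma} with Lemma~\ref{l:colouring}(3).
\end{proof}

\subsection{The language of a magma}

Let $A$ be a finite magma.
Choose $k\geq2$ and pairwise different trees $t_a$, for $a\in A$, each with $k$ leaves.
Put $\val(t_a)=a$, choose $\val(c)\in A$ arbitrarily, and put $\val(f(s,t))=f(\val(s),\val(t))$ for all other trees.
Define
\[
\lang_A=\{f(s,t)\mid\val(s)=\val(t)\}.
\]
A DFTA for $\lang_A$ can be computed from $A$.
Its state records the value of a tree, whether the tree is in $\lang_A$, and the tree itself if it has at most $k$ leaves.

For a term $t$, let $t^\circ$ be obtained by replacing each maximal ground subterm with its value.
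The \textbf{padding} of a rebracketing $l\to r$ is the rebracketing $f(\pi(l),Y)\to f(\pi(r),Y)$.
Here $Y$ is a new variable, and $\pi$ replaces each variable by its own left comb of $k$ new variables.

\begin{lemma}\label{l:language}
\leavevmode
\begin{enumerate}[(1)]
\item If $l\to r$ is positively or negatively consistent with $\lang_A$, then $A$ satisfies $l^\circ=r^\circ$.
\item If $A$ satisfies a rebracketing, then its padding is consistent with $\lang_A$.
\end{enumerate}
\end{lemma}
\begin{proof}
At every node with more than $k$ leaves below it, $\val$ is computed by the operation of $A$.

(1) Take an assignment $X\mapsto a_X$, and let $a,b$ be the resulting values of $l^\circ,r^\circ$.
Put $\sigma(X)=t_{a_X}$.
Then $\val(\sigma(l))=a$ and $\val(\sigma(r))=b$.
Suppose that $a\neq b$.
Rewriting $f(\sigma(l),t_a)$ to $f(\sigma(r),t_a)$ violates positive consistency, and rewriting $f(\sigma(l),t_b)$ to $f(\sigma(r),t_b)$ violates negative consistency.

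(2) Consider an application of the padding of $l\to r$ in a tree.
The inner nodes of $l$ and $r$, and all their ancestors, have more than $k$ leaves below them.
So the instances of $\pi(l)$ and $\pi(r)$ have the same value, and the values of their ancestors do not change.
These instances lie strictly below the root.
Hence both children of the root keep their values, and membership in $\lang_A$ is preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $\lang=\lang_A$ with $A$ from Theorem~\ref{t:magma}.
If $M$ halts, use Lemma~\ref{l:language}(2).
Suppose that $M$ does not halt, that $l$ is plain, and that $l\to r$ is positively or negatively consistent with $\lang$.
By Lemma~\ref{l:language}(1), $A$ satisfies $l=r^\circ$, and so $r^\circ=l$.
Then $r$ has no ground subterm, and $r=l$.
\end{proof}

\section{Finite explanations}\label{s:finite}

If rules are meant to explain a language, it is natural to ask for a finite list that accounts for all of its rebracketings.
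Such a list need not exist, and we show that its existence is undecidable as well.

\begin{definition}
A \emph{finite explanation} of $\lang$ is a TRS $\rew$ consistent with $\lang$ such that, for every rebracketing $l\to r$ consistent with $\lang$, the term $l$ can be rewritten to $r$ by rules of $\rew$ used in either direction.
\end{definition}

The rules of $\rew$ may contain constants and repeated variables.
For example, if associativity is consistent with $\lang$, then it forms a finite explanation by itself.

\begin{theorem}
It is undecidable whether the language of a given DFTA over $\{f,c\}$ has a finite explanation.
\end{theorem}
\begin{proof}
Given $M$, take $C$, $Z$ and $K$ from Lemma~\ref{l:colouring}.
Let $\tau=0^31^{K+1}$, and let $I$ be the set of addresses with two disjoint occurrences of $\tau$.
This set is regular and closed under adding prefixes and suffixes.
So its minimal word automaton has a single accepting state, which is absorbing, and every word of $I$ leads to it from every state.
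Let $s_0$ be the initial state.

Let $C'$ and $Z'$ come from Lemma~\ref{l:colouring} for some fixed machine that does not halt.
Define a colouring $D$ whose colours are $\bot$ and the pairs $(x,s)$, where $x\in C'$ and $s$ is a non-accepting state.
Addresses act on pairs componentwise, with result $\bot$ when the accepting state is reached, and they fix $\bot$.
Let $A$ be the magma of the disjoint union of $C$ and $D$, and let $\lang=\lang_A$.

If $M$ does not halt, then Lemmas~\ref{l:language}(1), \ref{l:magma} and~\ref{l:colouring}(3) show that no rebracketing is consistent with $\lang$.
The empty TRS is then a finite explanation.
Assume now that $M$ halts.
We show in three steps that there is no finite explanation.

\emph{Step 1: if a left-plain rule $l\to r$ is consistent with $\lang$, then $l$ has an address in $I$.}
By Lemmas~\ref{l:language}(1) and~\ref{l:magma}, $r$ is plain, and $l,r$ have the same leaf word for the colour $(Z',s_0)$.
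If $l$ had no address in $I$, then $\bot$ would not occur in this word.
We would get $\lw{l}{Z'}=\lw{r}{Z'}$ and hence $l=r$.

\emph{Step 2: for every $N$ there is a consistent rebracketing $l_N'\to r_N'$ such that no address of $l_N'$ has a factor in $I$ of length at most $N$.}
Place $l_0\to r_0$ at the address $\tau0^N\tau0$.
This address leads from every colour of $C$ to $Z$, and from every colour of $D$ to $\bot$.
By Lemma~\ref{l:magma}, $A$ satisfies the resulting rebracketing.
Let $l_N'\to r_N'$ be its padding, which is consistent with $\lang$ by Lemma~\ref{l:language}(2).

The address of a leaf of $l_N'$ either leaves the path $0\tau0^N\tau0$ by a single step, or has the form $0\tau0^N\tau0\,d\,e$, where $d$ is the address of a leaf of $l_0$ and $e\in0^*\cup0^*1$.
We claim that $\tau$ occurs in these addresses only at the two displayed places.
A step off the path cannot complete an occurrence, because the path itself continues with $1$ after each $0^31^K$.
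Any other occurrence would lie within $0de$.
Since $e$ contains at most one $1$, at its end, some prefix $0d'$ of $0d$ would end with $0^31^K$.
By Lemma~\ref{l:colouring}(1), we would have $Z\cdot d'=\cl\cdot0d'=\cl$.
Lemma~\ref{l:colouring}(2) then gives $d'\in1^*$, which is impossible because $0d'$ contains three zeros.
This proves the claim.
So every factor that belongs to $I$ contains $\tau0^N\tau$ and is longer than $N$.

\emph{Step 3.}
Suppose that $\rew$ is a finite explanation, and let $N$ bound the lengths of all addresses in its rules.
As $l_N'$ can be rewritten to $r_N'\neq l_N'$, there is a nontrivial rule $l\to r$, either in $\rew$ or the reverse of a rule in $\rew$, such that an instance of $l$ is a subterm of $l_N'$.
This rule is consistent with $\lang$.
Since $l_N'$ is plain, so is $l$.
By Step~1, $l$ has an address in $I$.
That address has length at most $N$ and is a factor of an address of $l_N'$, which contradicts Step~2.
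\end{proof}

\section{Conclusions}

The restrictions on left-hand sides considered in~\cite{source} lead to very different synthesis problems.
With constants or with repeated variables, a short consistent rule always exists.
With neither, the existence of a rule is undecidable, even for one binary symbol and even for one-sided consistency.
A terminating procedure that searches for rules like associativity must therefore limit their size or otherwise accept being incomplete.

Our magmas are large, and the construction relies on the difference between left and right children and on an address that resets every colour.
We leave open whether total nonassociativity is decidable for finite quasigroups.
We also do not know whether one can decide if a finite commutative magma satisfies a linear identity that does not follow from commutativity.

\end{document}
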